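# SPURIOUS PERIODICITY AND A SHARP NEIGHBOR THRESHOLD FOR NEAREST NEIGHBOR GAUSSIAN PROCESS FACTOR MODELS WITH SQUARED EXPONENTIAL KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonlinear latent factor models for functional data are made computable by replacing the Gaussian process (GP) law of each factor with a nearest neighbor Gaussian process (NNGP). We determine when this replacement is valid for the kernel $v\exp(-wt^2/2)$ without a nugget, $N$ equally spaced times in $[0,T]$, and conditioning on the $m$ preceding points. For large $m$ and sufficiently dense sampling, the NNGP repeats itself, up to sign, at lag $2\sqrt{m/w}$. When $\log^2N\ll wT^2\ll N$, this creates a sharp threshold at $m=wT^2/4$. Above it, the GP and NNGP models merge in total variation for all Lipschitz links. Below it, they are asymptotically singular once one manifest variable is a nonconstant Lipschitz function of the fastest factors alone. In regression with fixed kernel variance, smoothness $\beta>2$ and the usual rescaling, the threshold for attaining the minimax rate up to a logarithm is $N^{2/(2\beta+1)}/4$ neighbors. With $m$ and $T$ fixed, the NNGP estimator of the kernel parameters is inconsistent even if the factors are observed. Finally, an NNGP built on a coarse reference grid reproduces the GP model with $O(\log^{2d}N)$ neighbors, for arbitrary designs in dimension $d$ and polynomially bounded $wT^2$.

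*Key words and phrases:* Latent factor model; Nearest neighbor Gaussian process; Orthogonal polynomials; Squared exponential kernel; Vecchia approximation.

## 1. Introduction

A latent factor model for functional data explains many observed curves by a few hidden ones. Wang, Zhang and Shi (n.d.), hereafter WZS, proposed such a model with unknown nonlinear links and squared exponential Gaussian process (GP) factors. To avoid a cost of $O(N^3)$, they condition each factor value on its $m$ predecessors only. This is the nearest neighbor Gaussian process (NNGP) of Vecchia (1988) and Datta et al. (2016), and it costs $O(Nm^3)$. Their consistency statements place no condition on $m$, and they leave convergence rates open. Both issues depend on how large $m$ must be for the fitted model to be the intended one.

Much is known for kernels of finite smoothness. Schäfer et al. (2021) proved that polylogarithmically many neighbors suffice for Green's functions of elliptic operators under a multiscale ordering. For Matérn kernels, Zhang et al. (2024) studied parameter estimation, and Szabó and Zhu (2024) obtained minimax posterior rates with suitably chosen conditioning sets of bounded size.

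The squared exponential kernel lacks the screening effect that motivates nearest neighbor conditioning (Stein, 2011), and recent results that cover it concern other procedures. Qaqish et al. (2026) treated the exact likelihood. Allison et al. (2026) studied prediction from neighboring noisy responses. Kassi et al. (2026) found the radius at which the kernel matrix can be truncated. To our knowledge, the number of neighbors needed by a latent NNGP with this kernel has not been determined.

The answer comes from an artifact of the approximation. Conditioning on few neighbors might be expected to lose some long-range dependence. Here it creates such dependence: the NNGP follows the parent covariance down to zero and then produces an *echo*, a full copy of the central peak. The model is reproduced when the record ends before the echo arrives.

Our contributions concern equally spaced times and the chronological ordering, except for the last. Firstly, we bound the NNGP error for every nondegenerate stationary kernel in terms of its partial autocorrelations, and we find the lag and height of the echo for the squared exponential kernel. Secondly, for that kernel we obtain the threshold for $m$ with its exact constant. In regression with fixed kernel variance, the same threshold governs estimation error. For smoothness $\beta>2$ and the usual rescaling, the required number of neighbors is, up to logarithms, the square of the number of inducing variables that suffices in Nieman et al. (2022). Thirdly, we prove inconsistency for fixed $m$ on a fixed interval. Lastly, we show that a coarse reference set removes the problem in every dimension.

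Several tools are classical. The prediction polynomials of this kernel are the Rogers–Szegő polynomials (Simon, 2005), and Loh and Lam (2000) used the corresponding explicit factorization in statistics. Theorem 1 is an estimate in the spirit of Combes and Thomas (1973). Woods et al. (2015) proved related finite-speed bounds for truncated oscillator chains.

Section 2 describes the model, the echo and the reference grid construction. Section 3 gives the statistical consequences, and Section 4 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2. Model and Methodology

### 2.1 Latent Factor Model and Its NNGP Version

Let $t_i=iT/N$ and

$$
Y_j(t_i)=f_j(\boldsymbol x(t_i))+\varepsilon_j(t_i),\qquad j=1,\dots,J,\quad i=1,\dots,N, \tag{2.1}
$$

with independent $\mathcal N(0,\sigma^2)$ errors. Any structure restricting $f_j$ to a subset of the factors is allowed. In the *GP model*, $x_1,\dots,x_K$ are independent centered Gaussian processes with covariances $v_k\exp\{-w_k(t-t')^2/2\}$.

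In the *NNGP model*, each $x_k(t_i)$ is drawn from its GP conditional law given the preceding $\min(m,i-1)$ values, where $m\ge1$. This is equation (2.11) of WZS. As there, no nugget is added to the latent kernel. We write $\mathbb P_N$ and $\widetilde{\mathbb P}_N$ for the laws of the data under the two models.

For a single factor with parameters $(v,w)$, put

$$
L=\sqrt w\,T,\qquad h=L/N .
$$

These are the record length and the sampling interval, measured in length scales. The GP correlation at lag $n$ is $r(n)=e^{-n^2h^2/2}$. The NNGP is a segment of a stationary autoregression, whose correlation function we denote by $\tilde r$.

### 2.2 Covariance Structure of the NNGP

By construction $\tilde r(n)=r(n)$ for $n\le m$. Our first result shows that near agreement can last much longer, for any kernel.

**Theorem 1.** *Let $(x_i)$ be a centered stationary Gaussian sequence with unit variance, nonsingular covariance matrices and partial autocorrelations $\alpha_n$. Put $\rho_n=(1-\alpha_n^2)^{1/2}$ and $\bar\rho_n=\max_{l\le n}\rho_l$. For $m<N$, the sequence can be coupled with its NNGP $(\tilde x_i)$ so that, for all $0<\gamma\le1$,*

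$$
\max_{1\le i\le N}\mathrm E(x_i-\tilde x_i)^2\le\frac{8N}{\gamma}\exp\Big\{\gamma N-\sum_{n=1}^m\operatorname{arsinh}(\gamma/\bar\rho_n)\Big\}.
$$

Linearizing the exponent suggests accuracy for up to $\sum_{n\le m}\bar\rho_n^{-1}$ steps. For the squared exponential kernel, this horizon is, in length scales and up to a bounded term,

$$
H=\frac2h\operatorname{arcosh}\big(e^{mh^2/2}\big). \tag{2.2}
$$

The next theorem shows what happens there. Define $\lambda=(-1)^{m+1}e^{-hH/2}$.

**Theorem 2.** *For the squared exponential kernel, let $m\to\infty$ with $mh^2$ bounded. For every fixed $A$, uniformly over $0\le nh\le AH$,*

$$
\tilde r(n)=\sum_{k\ge0}\lambda^k\exp\{-(nh-kH)^2/2\}+o(1).
$$

The term $k=0$ is the parent correlation. The others are those of a seasonal autoregression with period $H$ and coefficient $\lambda$, and $|\lambda|$ stays bounded away from zero. If $mh^2\to0$, then $H\sim2\sqrt m$ and $|\lambda|\to1$. The NNGP is then asymptotically periodic for odd $m$ and antiperiodic for even $m$.

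**Remark 1.** The values $w=100$, $m=20$ and $N=500$ appear in the simulations of WZS. On the unit interval, the asymptotic formulas give an echo at time lag about $0.9$ with $\lambda\approx-0.91$. The parent correlation at that lag is about $e^{-40}$.

### 2.3 A Reference Grid Algorithm

The echo is weak when $mh^2$ is large, which suggests making the grid of conditioning points coarser. Datta et al. (2016) allow a reference set that differs from the design, and we use this freedom. The construction is also related to structured kernel interpolation (Wilson and Nickisch, 2015). It applies to arbitrary points in $[0,T]^d$ and the kernel $v\exp(-w\|t-t'\|^2/2)$.

**Algorithm 1** (input: an integer $n\ge2$).

1. Multiply all locations by $\sqrt w$. Set $h_0=(en)^{-1/2}$, $M=\lceil L/h_0\rceil+n$ and $m=\lceil(12\sqrt d\,n^2+1)^d\rceil$.
2. Order $\mathcal S=h_0\{0,\dots,M-1\}^d$ lexicographically. Draw each value on $\mathcal S$ from its GP conditional law given its $m$ nearest predecessors.
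3. Given these values, draw the values at the design points independently, each from its GP conditional law given its $m$ nearest points of $\mathcal S$.

When fewer than $m$ points are available, all of them are used.

## 3. Asymptotic Properties

Throughout, $N\to\infty$, while $K$, $\sigma>0$, the variances $v_k$ and $\epsilon\in(0,1)$ are fixed. Let $w=\max_kw_k$. Solving $H=L$ for $m$ gives

$$
m^*=\frac{2N^2}{wT^2}\log\cosh\Big(\frac{wT^2}{2N}\Big). \tag{3.1}
$$

In particular, $m^*\sim wT^2/4$ when $wT^2=o(N)$.

**Theorem 3.** *Suppose that $wT^2/\log^2N\to\infty$, $wT^2=O(N)$, and $J$ grows at most polynomially in $N$.*

*(i) Let the links be fixed, or random and independent of the factors and errors, with $\mathrm E\{f_j(\boldsymbol x)-f_j(\boldsymbol x')\}^2\le C\|\boldsymbol x-\boldsymbol x'\|^2$ for one constant $C$. If $m\ge(1+\epsilon)m^*$, then $d_{\rm TV}(\mathbb P_N,\widetilde{\mathbb P}_N)=O(N^{-A})$ for every $A$.*

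*(ii) Let $f_1$ be a fixed nonconstant Lipschitz function that involves only factors with $w_k=w$. If $m\le(1-\epsilon)m^*$, then $d_{\rm TV}(\mathbb P_N,\widetilde{\mathbb P}_N)\to1$.*

Part (i) includes unknown links drawn from the squared exponential GP prior of WZS with bounded hyperparameters. When $wT^2$ is of order $N$, the threshold is a positive fraction of all observations.

We next consider estimation error in the simplest case of (2.1). Write $\|x\|_N^2=N^{-1}\sum_ix(t_i)^2$, and let $\hat x$ be the NNGP posterior mean.

**Theorem 4.** *Let $K=J=v=T=1$, let the link be the identity, and suppose that $N^{c_0}\le w=O(N)$ for some $c_0>0$. The following bounds hold for large $N$, with positive constants $c,C$.*

*(i) Let $m\ge(1+\epsilon)m^*$. If the true curve $x$ is drawn from the GP, then*

$$
\mathrm E\|\hat x-x\|_N^2\le C\sqrt{w\log N}/N .
$$

*If it is a fixed $x_0\in C^\beta[0,1]$, then $\mathrm E\|\hat x-x_0\|_N^2\le C(w^{-\beta}+\sqrt{w\log N}/N)$.*

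*(ii) Let $m\le(1-\epsilon)m^*$. If $x$ is drawn from the GP, then*

$$
\mathrm E\|\hat x-x\|_N^2\ge c\{m\log(m+2)\}^{-1/2}.
$$

*If the true curve is $x_0(t)=t$, then $\mathrm E\|\hat x-x_0\|_N^2\ge c\,m/w^2$.*

**Remark 2.** Take $w=N^{2/(2\beta+1)}$, the rescaling of van der Vaart and van Zanten (2007) up to a logarithm, and let $\beta>2$. With $(1+\epsilon)w/4$ neighbors, the squared error has the minimax order $N^{-2\beta/(2\beta+1)}$ up to $\sqrt{\log N}$. With at most $(1-\epsilon)w/4$ neighbors, it is at least of order $N^{-4/(2\beta+1)}$, even for a straight line.

The common choice of a fixed $m$ fails on a fixed interval as well.

**Theorem 5.** *Let $T$, $J$, $m$ and the true $(v_k,w_k)$ be fixed, and let the data follow the GP model.*

*(i) Suppose that the links have bounded first and second derivatives. Form the NNGP log posterior of the factors with the true links and $\sigma$, and with kernel parameters chosen in any way from a fixed compact subset of $(0,\infty)^2$. Almost surely, every sequence of its stationary points satisfies $\liminf_N\sum_k\|\hat x_k-x_k\|_N>0$.*

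*(ii) Suppose that $x_k(t_1),\dots,x_k(t_N)$ are observed exactly. Almost surely, every sequence of stationary points of their NNGP likelihood satisfies $\liminf_N\|(\hat v_k,\hat w_k)-(v_k,w_k)\|>0$.*

**Remark 3.** The likelihood in (ii) is (2.9) of WZS. The consistency of the kernel parameters in their Theorem 2 therefore requires a growing $m$ or a growing time window. Their consistency statement for the factor scores lets $J\to\infty$, and (i) does not contradict it.

**Theorem 6.** *Fix $d$ and $A>0$. Let $t_1,\dots,t_N\in[0,T]^d$ be arbitrary, and let $wT^2$ grow at most polynomially in $N$. For a large enough constant $C$, Algorithm 1 with $n=\lceil C\log N\rceil$ uses $m=O(\log^{2d}N)$ neighbors and can be coupled with the GP so that*

$$
\max_i\mathrm E\{x(t_i)-\tilde x(t_i)\}^2=O(N^{-A}).
$$

*For large enough $A$, the resulting factor model merges with the GP model in total variation under the conditions on $J$ and the links in Theorem 3(i). In the setting of Theorem 4, it attains both bounds of part (i).*

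## 4. Discussion

For the chronological NNGP with a squared exponential kernel, the number of neighbors needed under dense sampling is a quarter of the squared record length in length scales. With fewer neighbors, the prior contains a rhythm whose period is set by $m$. This matters when autocorrelations and spectra of estimated factors are interpreted, as in gait analysis. Formula (3.1) gives a check, and Algorithm 1 gives a remedy.

Our lower bounds concern the model as defined, in exact arithmetic. Implementations often add a diagonal jitter, which changes the prior. Theorem 1 covers that case, but the lower bounds do not. They also do not cover other orderings, which can behave very differently (Guinness, 2018), or a kernel variance that diverges with $N$. It remains open for which other kernels the horizon in Theorem 1 is sharp.

## Supplementary Materials

We take unit variance unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line.

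### S1. Preliminaries

For a stationary sequence as in Theorem 1, let $d_m=\prod_{n\le m}\rho_n^2$ be the prediction variance of order $m$. Write the standardized error in predicting $x_m$ from $x_0,\dots,x_{m-1}$ as $\sum_{j=0}^mc_jx_j$. Put $\varphi_m(z)=\sum_jc_jz^j$ and $\varphi_m^*(z)=z^m\varphi_m(1/z)$.

We use the following standard facts (Simon, 2005, Chapter 1). Starting from $\varphi_0=\varphi_0^*=1$,

$$
\rho_n\varphi_n=z\varphi_{n-1}-\alpha_n\varphi_{n-1}^*,\qquad
\rho_n\varphi_n^*=\varphi_{n-1}^*-\alpha_nz\varphi_{n-1}. \tag{S.1}
$$

All zeros of $\varphi_m$ lie in the open unit disc, so $\varphi_m(1)>0$. The autoregression with spectral density $(2\pi)^{-1}|\varphi_m(e^{\mathrm i\theta})|^{-2}$ has the parent covariances up to lag $m$. Its restriction to $N$ consecutive times is therefore the NNGP.

For the squared exponential kernel, measure time in length scales and define

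$$
b=(m-1)h/2,\qquad g(s)=\sum_jc_je^{-(s+b-jh)^2/2}.
$$

With $t=s+b$, this is the covariance of $x(t)$ with the standardized prediction error. It vanishes at $t=0,h,\dots,(m-1)h$ and equals $d_m^{1/2}$ at $t=mh$. Also, $e^{t^2/2}g$ is a polynomial of degree $m$ in $e^{ht}$, and $c_m=d_m^{-1/2}$. Hence

$$
g(t-b)=d_m^{-1/2}e^{-t^2/2-m^2h^2/2}\prod_{j=0}^{m-1}(e^{ht}-e^{jh^2}),\qquad
\rho_n^2=1-e^{-nh^2}. \tag{S.2}
$$

Let $\tilde\mu$ be the NNGP spectral measure in the variable $\omega=\theta/h$. It has density $h(2\pi)^{-1}|\varphi_m(e^{\mathrm ih\omega})|^{-2}$ on $[-\pi/h,\pi/h]$. Since $\tilde r(1)=r(1)$,

$$
\frac{2h^2}{\pi^2}\int\omega^2\,d\tilde\mu\le\int(1-\cos h\omega)\,d\tilde\mu\le\frac{h^2}2 .
$$

Thus these measures are tight.

Under the assumptions of Theorems 3 and 4, $h\to0$, and $mh^2$ is bounded for $m\le N$. By passing to subsequences, it suffices to prove the lower bounds in two cases.

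- **Case A:** $m$ is constant and $h\to0$.
- **Case B:** $m\to\infty$ and $mh^2$ is bounded.

In Case A, $H\to2\sqrt m$, and (S.2) gives

$$
g(s)\to s^me^{-s^2/2}/\sqrt{m!}\ \text{ locally uniformly},\qquad |g(s)|\le Ce^{-s^2/3}. \tag{S.3}
$$

Moreover, $\varphi_m$ arises by Gram–Schmidt from the powers of $(z-1)/h$. Their Gram matrix converges to the nonsingular covariance matrix of $x(0),x'(0),\dots,x^{(m)}(0)$. Therefore

$$
\varphi_m(1+hy)\to q_m(y)\quad\text{coefficientwise}, \tag{S.4}
$$

for a real polynomial $q_m$ of degree $m$. In particular, $\varphi_m(e^{\mathrm ih\omega})\to q_m(\mathrm i\omega)$ locally uniformly. Every weak limit of $\tilde\mu$ is then carried by the finitely many zeros of $q_m(\mathrm i\omega)$.

### S2. Proof of Theorem 1

Fix $z$ with $|z|=\varrho=e^{-\gamma}$, and put

$$
W_n=|\varphi_n^*|^2-|\varphi_n|^2,\qquad E_n=|\varphi_n^*|^2+\varrho|\varphi_n|^2,\qquad V_n=\varrho^{-n}W_n .
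$$

By (S.1) and the Cauchy–Schwarz inequality,

$$
W_n=|\varphi_{n-1}^*|^2-\varrho^2|\varphi_{n-1}|^2
=\rho_n\operatorname{Re}\big(\varphi_n^*\overline{\varphi_{n-1}^*}-\varphi_n\overline{z\varphi_{n-1}}\big)
\le\bar\rho_n\sqrt{E_nE_{n-1}} .
$$

The first equality gives $V_{n+1}-V_n=(1-\varrho)\varrho^{-n-1}E_n$, so $V_n$ increases from $V_0=0$. Since $(1-\varrho)\varrho^{-1/2}\ge\gamma$,

$$
V_{n+1}-V_{n-1}\ge2(1-\varrho)\varrho^{-n-1/2}\sqrt{E_nE_{n-1}}\ge(e^{\beta_n}-e^{-\beta_n})V_n ,
$$

where $\beta_n=\operatorname{arsinh}(\gamma/\bar\rho_n)$ is nonincreasing.

Set $U_0=V_1$ and $U_n=V_{n+1}+e^{-\beta_n}V_n$. Then $U_n\ge e^{\beta_n}V_n+V_{n-1}\ge e^{\beta_n}U_{n-1}$. With $\Delta=\sum_{n\le m}\beta_n$, we obtain $2V_{m+1}\ge U_m\ge e^\Delta V_1$. As $W_1=1-\varrho^2\ge\gamma/2$,

$$
|\varphi_m^*(z)|^2\ge W_{m+1}\ge\tfrac14\gamma\,e^{\Delta-\gamma m}.
$$

Write $1/\varphi_m^*(z)=\sum_j\psi_jz^j$. Parseval's identity on $|z|=\varrho$ yields

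$$
\sum_{2j\le N-m}\psi_j^2\le4\gamma^{-1}e^{\gamma N-\Delta}. \tag{S.5}
$$

Let $\tilde x=x$ on a central block of $m$ indices. Extend $\tilde x$ forward and backward by the autoregression, using independent standard normal innovations $\tilde e_i$. This gives the NNGP law, because the autoregression is reversible and Markov of order $m$.

The parent satisfies the same recursions with its own standardized prediction errors $e_i$, each of variance one. To the right of the block, therefore, $x_i-\tilde x_i=\sum_j\psi_j(e_{i-j}-\tilde e_{i-j})$, where only indices with $2j\le N-m$ occur. The left side is symmetric. Minkowski's and the Cauchy–Schwarz inequalities bound the second moment by $2N$ times (S.5). ∎

### S3. Proof of Theorem 2

The key point is that $g$ consists of two Gaussian bumps a distance $H$ apart. Put $s_*=H/2$.

**Lemma 1.** *In Case B, $H\asymp\sqrt m$ and the following hold.*

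*(a) $|g(s)|\le Cg(s_*)e^{-c(|s|-s_*)^2}$, and $g(s_*+y)/g(s_*)\to e^{-y^2}$ locally uniformly.*

*(b) There is an entire function $F$ with $F(-\omega)=\overline{F(\omega)}$ for real $\omega$, and $F(\zeta)=e^{-\zeta^2/4}+O(m^{-1/2})$ uniformly on $|\operatorname{Im}\zeta|\le1$, such that*

$$
|\varphi_m(e^{\mathrm ih\omega})|^2=\tfrac12g(s_*)^2e^{\omega^2}\big|F(\zeta)-\lambda e^{-\mathrm iH\omega}F(-\zeta)\big|^2,\qquad\zeta=\omega-\mathrm ih/2. \tag{S.6}
$$

*Proof.* By (S.2), $g(s)$ is a positive multiple of $e^{hs/2}G(s)$, where

$$
G(s)=e^{-s^2/2}\prod_{j=0}^{m-1}\sinh\{h(s+b-jh)/2\},\qquad G(-s)=(-1)^mG(s).
$$

Let $a=hs_*$. Then $mh^2=2\log\cosh a$, so $a$ is bounded. It follows that $s_*\asymp s_*-mh/2\asymp\sqrt m$.

On $(b,\infty)$, put $\Lambda=\log G$ and $k(u)=(h/2)\coth(hu/2)$. Then $\Lambda'(s)=-s+\sum_jk(s+b-jh)$ and $\Lambda''\le-1$. Also, $|k^{(l)}(u)|\le C_lu^{-l-1}$ for $l\ge1$. For $s\ge s_*-m^{1/4}$, we thus have $\Lambda'''(s)=O(m^{-1/2})$. In the same range, the midpoint rule shows that the sum and its derivative differ by $O(m^{-3/2})$ from

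$$
I(s)=\frac1h\log\frac{\sinh(hs/2+mh^2/4)}{\sinh(hs/2-mh^2/4)}=\frac1h\log\frac{e^{hs}\cosh a-1}{e^{hs}-\cosh a}
$$

and its derivative. Substitution gives $I(s_*)=s_*$ and $I'(s_*)=-1$. Taylor's theorem now yields

$$
G(s_*+y)/G(s_*)=e^{-y^2}\{1+O(m^{-1/2}(1+|y|^3))\},\qquad|y|\le m^{1/6}. \tag{S.7}
$$

By $\Lambda''\le-1$, we have $G(s)\le CG(s_*)e^{-(s-s_*)^2/3}$ for $s\ge b$. For $0\le s<b$, the inequality $(\log\sinh)'\ge1$ gives

$$
|G(s+h)|=e^{-hs-h^2/2}\,\frac{\sinh\{h(b+s+h)/2\}}{\sinh\{h(b-s)/2\}}\,|G(s)|\ge|G(s)| .
$$

Thus $\max_{[0,b]}|G|\le\max_{[b,b+h]}G\le CG(s_*)e^{-cm}$. Altogether, $|G(s)|\le CG(s_*)e^{-c(s-s_*)^2}$ for all $s\ge0$. Together with (S.7) and the parity of $G$, this proves (a).

The same two estimates show that

$$
F(\zeta)=\frac1{\sqrt\pi\,G(s_*)}\int_0^\infty G(s)e^{\mathrm i\zeta(s-s_*)}ds
$$

has the properties stated in (b). By the definition of $g$, the modulus of $\int g(s)e^{\mathrm i\omega s}ds$ is $\sqrt{2\pi}\,e^{-\omega^2/2}|\varphi_m(e^{\mathrm ih\omega})|$. Splitting the integral at zero gives (S.6). ∎

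*Proof of Theorem 2.* On any fixed rectangle in the strip $|\operatorname{Im}\zeta|\le1$, write $F(-\zeta)/F(\zeta)=e^{-\mathrm i\chi(\zeta)}$. Here $\chi$ is analytic, real on the real axis, and $O(m^{-1/2})$. By Cauchy's estimate, $\chi'=O(m^{-1/2})$ on smaller rectangles. Hence $\operatorname{Im}\chi(\omega-\mathrm ih/2)=O(hm^{-1/2})=o(hH)$ for bounded $\omega$.

Put $\omega'=\omega+H^{-1}\operatorname{Re}\chi(\omega-\mathrm ih/2)$. Then

$$
R:=\lambda e^{-\mathrm iH\omega}F(-\zeta)/F(\zeta)=(-1)^{m+1}e^{-(hH/2)(1+o(1))}e^{-\mathrm iH\omega'}.
$$

Use the identity $|1-e^{-u+\mathrm i\vartheta}|^2=(1-e^{-u})^2+2e^{-u}(1-\cos\vartheta)$ and the boundedness of $hH$. They give $|1-R|^2=(1+o(1))|1-\lambda e^{-\mathrm iH\omega'}|^2$, even when $|\lambda|\to1$. By (S.6), the density of $\tilde\mu$ on bounded sets is therefore $(1+o(1))\,\nu\,p(\omega')$, where

$$
p(\omega)=\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}\,\frac{1-\lambda^2}{|1-\lambda e^{-\mathrm iH\omega}|^2},\qquad
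\nu=\frac{2h}{\sqrt{2\pi}\,g(s_*)^2(1-\lambda^2)} .
$$

The second factor of $p$ is nonnegative and has mean one over its period $2\pi/H\to0$. So the measures $p\,d\omega$ are tight, and their mass tends to one. Expanding that factor in its Fourier series gives

$$
\int e^{\mathrm it\omega}p(\omega)\,d\omega=\sum_{k\in\mathbb Z}\lambda^{|k|}e^{-(t-kH)^2/2}. \tag{S.8}
$$

We have $d\omega'/d\omega=1+o(1)$, and $t(\omega'-\omega)=o(1)$ for $0\le t\le AH$. For every continuous compactly supported $\eta$, uniformly in such $t$,

$$
\int\eta(\omega)e^{\mathrm it\omega}d\tilde\mu=\nu\Big\{\int\eta(\omega)e^{\mathrm it\omega}p(\omega)\,d\omega+o(1)\Big\}.
$$

Take $t=0$ and let $\eta$ increase to one. Tightness of both families forces $\nu\to1$. Then take $t=nh$ and apply (S.8), whose terms with $k<0$ sum to $o(1)$. ∎

Since $1-\lambda^2\asymp hH$, the limit $\nu\to1$ also shows that, in Case B,

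$$
g(s_*)\asymp m^{-1/4}. \tag{S.9}
$$

### S4. Proof of Theorem 3

The function $a^{-2}\log\cosh a$ decreases, so $H/\sqrt m$ increases with $m$. Hence $H\ge\sqrt{1+\epsilon}\,L$ in (i), and $H\le\sqrt{1-\epsilon}\,L$ in (ii).

*Part (i).* We may assume $m<N$. Differentiating (2.2) in $m$ shows that $H=\int_0^mh(1-e^{-uh^2})^{-1/2}du$. The integrand decreases and is at most $(h^2+1/u)^{1/2}$. Thus

$$
\sum_{n\le m}h/\rho_n\ge H-C,\qquad\sum_{n\le m}(h/\rho_n)^3\le C(1+mh^3)\le C .
$$

Apply Theorem 1 with $\gamma=h$, and use $\operatorname{arsinh}u\ge u-u^3/6$. As $H-L\gg\log N$,

$$
\max_i\mathrm E(x_i-\tilde x_i)^2\le CN^2e^{L-H}=O(N^{-A})\quad\text{for every }A. \tag{S.10}
$$

Factors with $w_k<w$ have smaller $\rho_n$, so the same $\gamma$ gives the same bound for them.

Two normal laws with covariance $\sigma^2I$ are at total variation distance at most $\sigma^{-1}$ times the distance between their means. Use the same links in both models and average over the coupling. This gives $d_{\rm TV}^2\le CNJ\cdot N^{-A}$ for every $A$.

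*Part (ii).* Measure time in length scales. Let $\bar Y(t)$ be the average of $Y_1$ over the $\lceil h^{-1/2}\rceil$ grid points following $t$. In both models, a factor increment over $n$ steps has standard deviation $O(nh)$. So $\bar Y(t)$ differs by $o(1)$ in $L^2$ from the value of $f_1(\boldsymbol x)$ at the first of these points.

Take two copies of the factor vector with coordinatewise correlation $u$. By the Hermite expansion, the mean squared difference of their images under $f_1$ is

$$
D(u)=\sum_{l\ge1}b_l(1-u^l),
$$

with summable $b_l\ge0$ that are not all zero. For fixed $M$ and a lag $\ell$, consider

$$
Z=M^{-1}\sum_{l=1}^M\{\bar Y(l)-\bar Y(l+\ell)\}^2 .
$$

Because $L-H\to\infty$, this statistic can be computed for the lags used below.

In Case B, pass to a subsequence with $\lambda\to\lambda_0\ne0$. Choose $s$ with $D(\lambda_0e^{-s^2/2})\ne D(0)$, and take $\ell=H+s$. In each model, the factor pairs at times $(l,l+\ell)$ converge in law to a stationary Gaussian sequence whose covariances tend to zero. The correlation within a pair is $0$ for the GP and, by Theorem 2, $\lambda_0e^{-s^2/2}$ for the NNGP. Let $N\to\infty$ and then $M\to\infty$. By the ergodic theorem, $Z$ has different constant limits in the two models.

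In Case A, pass to a subsequence along which $\tilde\mu$ converges. The limit has finite support, so for each $\delta\in(0,1)$ its Fourier transform exceeds $1-\delta$ at some $\ell\ge1$. Under the NNGP, $\limsup\mathrm EZ\le D(1-\delta)$, which tends to zero with $\delta$. Under the GP, $Z$ has iterated limit $D(e^{-\ell^2/2})\ge D(e^{-1/2})>0$. Markov's inequality completes the proof. ∎

### S5. Proof of Theorem 4

We first record an interpolation bound. Let $h_0=(en)^{-1/2}$, and interpolate the standardized GP at $t$ by the polynomial through the $n$ consecutive points of $h_0\mathbb Z$ starting at $h_0\lfloor t/h_0\rfloor$. The nodal product is at most $n!h_0^n$. By the Hermite–Genocchi formula, the divided difference has $L^2$ norm at most $\{(2n-1)!!\}^{1/2}/n!$. Since $(2n-1)!!\le n^n$,

$$
\operatorname{Var}\{x(t)\mid\text{these }n\text{ values}\}\le(nh_0^2)^n=e^{-n}. \tag{S.11}
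$$

Let $\Sigma$ and $\tilde\Sigma$ be the two prior covariance matrices, and put $B=\sigma^2(\sigma^2I+\tilde\Sigma)^{-1}$. Then

$$
\hat x-x=-Bx+(I-B)\varepsilon .
$$

*Part (i).* By (S.10), $\|\tilde\Sigma-\Sigma\|=O(N^{-A})$ for every $A$. We may therefore replace $B$ by $B_0=\sigma^2(\sigma^2I+\Sigma)^{-1}$. The GP Bayes risk is $\sigma^2\operatorname{tr}(I-B_0)/N$, and this also bounds the variance term for a fixed curve.

Apply (S.11) with $n=\lceil\log N\rceil$. It shows that $\Sigma$ is the sum of a covariance matrix of rank $O(L\sqrt{\log N})$ and one of trace at most one. Hence $\operatorname{tr}(I-B_0)=O(L\sqrt{\log N})$.

For the bias,

$$
|B_0x_0|^2\le x_0^\top B_0x_0=\min_u\{|x_0-u|^2+\sigma^2u^\top\Sigma^{-1}u\}.
$$

Extend $x_0$ to a compactly supported $C^\beta$ function. Convolve it with $L\psi(L\,\cdot)$, where $\hat\psi$ is smooth, supported in $[-1,1]$ and equal to one near zero. The uniform error is $O(L^{-\beta})$. The parent spectral density is at least $c/L$ on $[-L,L]$, so the squared reproducing kernel norm of the convolution is $O(L)$. This bounds $u^\top\Sigma^{-1}u$ for its vector $u$ of grid values. Thus $\|B_0x_0\|_N^2\le C(L^{-2\beta}+L/N)$.

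*Part (ii).* For any vectors $y$ and $u\ne0$, the Cauchy–Schwarz inequality gives

$$
y^*By\ge\frac{\sigma^2|u^*y|^2}{\sigma^2|u|^2+u^*\tilde\Sigma u}. \tag{S.12}
$$

We construct test sequences on $\mathbb Z$ and write $\bar u$ for the restriction to $\{1,\dots,N\}$. Let $\hat u(\theta)=\sum_nu_ne^{\mathrm in\theta}$ and $S=\hat r$. Poisson summation gives $S(h\omega)\asymp h^{-1}e^{-\omega^2/2}$ for $|h\omega|\le\pi$.

The sequence $u_i^0=g(ih-b)$ has transform $\varphi_mS$. Choose $\delta>0$ with $H\le(1-4\delta)L$, and let

$$
\mathcal I=\{n\in\mathbb Z:|nh+b-L/2|\le\delta L\},\qquad|\mathcal I|\asymp N .
$$

After a shift by $n\in\mathcal I$, both bumps of $u^0$ lie inside the record, at distance at least $\delta L$ from its ends. By (S.3) and Lemma 1(a), they have Gaussian tails.

*A curve drawn from the GP.* Put $\omega_0=\sqrt{\log(m+2)}$ and $\Omega=[\omega_0,\omega_0+1/\omega_0]$. On $\Omega$ we have $S(h\omega)\asymp(h\sqrt m)^{-1}$.

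The function $|\varphi_m(e^{\mathrm ih\omega})|^2$ is bounded on $\Omega$, and its average over the middle half of $\Omega$ is bounded below. In Case A this follows from (S.4). In Case B, (S.6) and (S.9) show that it is comparable to $|1-\lambda e^{-\mathrm iH\omega}+O(m^{-1/4})|^2$, and $H/\omega_0\to\infty$.

Take a smooth $\eta$ supported in $[0,1]$ and equal to one on $[1/4,3/4]$. Define $u$ with $|u|=1$ by

$$
\hat u(h\omega)\propto\varphi_m(e^{\mathrm ih\omega})\,S(h\omega)\,\eta\{\omega_0(\omega-\omega_0)\}.
$$

The preceding estimates give

$$
\int\frac{|\hat u|^2}{|\varphi_m|^2}d\theta\le C,\qquad
\int\frac{|\hat u|^2}{S}d\theta\le Ch\sqrt m,\qquad
\sup|\hat u|^2\le\frac{C\omega_0}h. \tag{S.13}
$$

Up to a factor at most polynomial in $N$, $u$ is the convolution of $u^0$ with a sequence that is $O\{(1+|n|h/\omega_0)^{-A}\}$ for every $A$. Since $L\ge N^{c_0/2}$, each shift $u^{(n)}$ with $n\in\mathcal I$ has $\ell^1$ norm $o(1)$ outside the record.

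The first bound in (S.13) and (S.12) now give $\bar u^{(n)*}B\bar u^{(n)}\ge c$. Let $y=B\bar u^{(n)}$, extended by zero. By the second bound and the Cauchy–Schwarz inequality in frequency,

$$
c\le|u^{(n)*}y|^2\le Ch\sqrt m\;\bar u^{(n)*}B\Sigma B\,\bar u^{(n)} .
$$

By the third bound, $\sum_n\bar u^{(n)}\bar u^{(n)*}\preceq C(\omega_0/h)I$. Summing over $n\in\mathcal I$ gives $\operatorname{tr}(B\Sigma B)\ge cN/(\omega_0\sqrt m)$. This proves the first claim.

*The straight line.* Take $u_i=h\sum_{n\in\mathcal I}u^0_{i-n}$, so that $|u_i|\le C$. We have $\hat u=\varphi_m\hat a$ with $a_i=h\sum_{n\in\mathcal I}r(i-n)$. The NNGP quadratic form of $u$ on $\mathbb Z$ is therefore $\sum_ia_i^2\le CN$.

Let $s$ range over $h\mathbb Z-b$. Since $\sum_sg(s)=\varphi_m(1)S(0)>0$ and $nh+b\ge H/2$ on $\mathcal I$,

$$
\sum_{i\in\mathbb Z}u_i\frac iN=\frac hL\sum_{n\in\mathcal I}\sum_sg(s)(s+nh+b)
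\ge\frac{|\mathcal I|}L\,h\sum_sg(s)(s+H/2)\ge\frac{cNm^{1/4}}L .
$$

To justify the last step in Case B, note that the right bump contributes $(\sqrt\pi+o(1))g(s_*)H$ to the Riemann sum and the left contributes $O(g(s_*))$. Then use (S.9). In Case A, the Riemann sum converges by (S.3) to a positive multiple of $\int s^m(s+\sqrt m)e^{-s^2/2}ds>0$.

The Gaussian tails make restriction to the record negligible. Hence (S.12) gives $x_0^\top Bx_0\ge cN\sqrt m/w$. As $|x_0|\le\sqrt N$, we conclude that $\|Bx_0\|_N\ge c\sqrt m/w$. ∎

### S6. Proof of Theorem 5

*Part (i).* The derivatives of $x_k$ at $T/2$ are jointly nondegenerate Gaussian. So the matrix $(x_k^{(l+l')}(T/2))_{0\le l,l'\le2m}$ is almost surely nonsingular. On this event, $x_k$ solves no nontrivial homogeneous linear differential equation of order $2m$ with constant coefficients.

Fix a countable family of test functions $a\in C_c^\infty(0,T)$ that is dense in that space for the $C^{2m}$ norm. By Gaussian tail bounds and the Borel–Cantelli lemma, almost surely $\|\varepsilon_j\|_N$ is bounded and

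$$
N^{-1}\sum_ia(t_i)\varepsilon_j(t_i)\,\partial_kf_j(\boldsymbol x(t_i))\to0
$$

for every such $a$ and all $j,k$.

On these events, suppose that $\sum_k\|\hat x_k-x_k\|_N\to0$ along a subsequence. We may assume that the parameters used for factor $k$ converge to some $(v',w')$. Stationarity means that

$$
\sigma^{-2}\sum_j\{Y_j(t_i)-f_j(\hat{\boldsymbol x}(t_i))\}\,\partial_kf_j(\hat{\boldsymbol x}(t_i))=(\tilde\Sigma_k^{-1}\hat x_k)_i .
$$

Multiply by $a(t_i)/N$ and sum over $i$. The left side tends to zero, because the derivatives of the links are bounded.

For large $N$, $a$ vanishes at the first and last $m$ grid points. On such vectors, $\tilde\Sigma_k^{-1}$ acts as the filter with symbol $|\varphi_m|^2$, divided by the kernel variance. By (S.4), its output converges uniformly to $\mathcal Da$, where

$$
\mathcal D=\frac1{v'}\,q_m(\partial_t/\sqrt{w'})\,q_m(-\partial_t/\sqrt{w'}).
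$$

Thus $\int x_k\,\mathcal Da\,dt=0$ for all the test functions, so $\mathcal Dx_k=0$. This is a contradiction.

*Part (ii).* The score equation for $v$ says that $\hat v_k$ is the average of the squared prediction errors, standardized under the parameters $(1,\hat w_k)$. The path is smooth. By (S.4) for orders up to $m$, this average, as a function of $w'$, converges locally uniformly to the continuous function

$$
\Psi(w')=\frac1T\int_0^T\{q_m(\partial_t/\sqrt{w'})x_k\}^2dt .
$$

Convergence of any subsequence of stationary points to the truth would force $\Psi(w_k)=v_k$. But $\Psi(w_k)$ is the squared $L^2$ norm of a nonzero Gaussian process, so its law has no atoms. ∎

### S7. Proof of Theorem 6

Rescale so that $w=1$, put $p=6n^2$, and compute $d_l$ with spacing $h_0$. On a product grid in lexicographic order, the covariance matrix and its Cholesky factor are Kronecker products. The point with indices $(l_1,\dots,l_d)$ therefore has conditional variance $\prod_kd_{l_k}$ given all its predecessors. Given only the other points of $\mathcal S$ with indices in $\prod_k[l_k-p,l_k]$, its conditional variance is $\prod_kd_{\min(l_k,p)}$. By the choice of $m$, the conditioning set in Step 2 contains these points.

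The Kullback–Leibler divergence $\kappa$ of the GP law on $\mathcal S$ from the NNGP law is half the sum of the logarithms of the conditional variance ratios. By (S.2) and $ph_0^2\ge2n$,

$$
\kappa\le\frac{dM^d}2\sum_{l>p}-\log(1-e^{-lh_0^2})\le CM^de^{-n}.
$$

Let $\Sigma$ and $\tilde\Sigma$ now be the covariance matrices on $\mathcal S$, and put $\Gamma=\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$. In terms of the eigenvalues $\nu$ of $\Gamma$, we have $2\kappa=\sum_\nu(\nu^{-1}-1+\log\nu)$. Thus $\|\Gamma^{1/2}-I\|^2\le C\kappa$ when $\kappa$ is small. Couple the two reference vectors as $\Sigma^{1/2}Z$ and $\Sigma^{1/2}\Gamma^{1/2}Z$, with $Z$ standard normal. Each conditional mean in Step 3 is a linear functional of GP variance at most one. Its two values therefore differ by at most $C\kappa$ in mean square.The conditioning set of each design point contains the product of the $d$ sets of $n$ nodes used in (S.11). By the product form of the kernel, the residual variance in either model is at most $1-(1-e^{-n})^d\le de^{-n}$. Consequently,

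$$
\max_i\mathrm E\{x(t_i)-\tilde x(t_i)\}^2\le CM^de^{-n}.
$$

This is $O(N^{-A})$ when $n$ is a large enough multiple of $\log N$. The proofs of Theorems 3(i) and 4(i) use the NNGP only through such a bound, so the remaining claims follow. ∎

## References

Allison, R., Maciazek, T. and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* **34**, 251–270.

Datta, A., Banerjee, S., Finley, A. O. and Gelfand, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *Journal of the American Statistical Association* **111**, 800–812.

Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* **60**, 415–429.

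Kassi, O., Stankewitz, B. and Szabó, B. (2026). Posterior contraction rates for banded approximations of Gaussian processes. arXiv:2611.16482.

Loh, W.-L. and Lam, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. *The Annals of Statistics* **28**, 880–904.

Nieman, D., Szabó, B. and van Zanten, H. (2022). Contraction rates for sparse variational approximations in Gaussian process regression. *Journal of Machine Learning Research* **23**.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing* **43**, A2019–A2046.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, Providence.

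Stein, M. L. (2011). When does the screening effect hold? *The Annals of Statistics* **39**, 2795–2819.

Szabó, B. and Zhu, Y. (2024). Vecchia Gaussian processes: Probabilistic properties, minimax rates and methodological developments. arXiv:2410.10649.

van der Vaart, A. and van Zanten, H. (2007). Bayesian inference with rescaled Gaussian process priors. *Electronic Journal of Statistics* **1**, 433–448.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society, Series B* **50**, 297–312.

Wang, X., Zhang, Y. and Shi, J. Q. (n.d.). Identification and estimation of general nonlinear structured latent factor model for functional data. Manuscript.

Wilson, A. G. and Nickisch, H. (2015). Kernel interpolation for scalable structured Gaussian processes (KISS-GP). *International Conference on Machine Learning*, 1775–1784.

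Woods, M. P., Cramer, M. and Plenio, M. B. (2015). Simulating bosonic baths with error bars. *Physical Review Letters* **115**, 130401.

Zhang, L., Tang, W. and Banerjee, S. (2024). Fixed-domain asymptotics under Vecchia's approximation of spatial process likelihoods. *Statistica Sinica* **34**.
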